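# A lifetime Huber bound for anonymous oracles whose rewards become voting power

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker holding a fraction $\alpha<1/2$ of the votes can force an error of $\eta(\alpha)=\Phi^{-1}\big(\frac1{2(1-\alpha)}\big)$ standard deviations on any estimator of a Gaussian mean. If votes are anonymous and voting power is fixed, it can do so in every round of a data feed. Mea (2024) proposed to escape this bound by assuming that the attacker is imperfectly informed or rational. We show that long-run accuracy needs neither assumption once rewards become voting power.

In our model, each round's budget makes up a fraction $\rho$ of the next round's voting power, and power is gained in no other way. Honest ballots are drawn afresh and carry independent readings of the present value and of all past values. Past ballots may be paid. With infinitely many oracles, the minimax squared error summed over an infinite horizon is finite. In units of the noise variance, and for fixed $\alpha$, it equals
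$$\frac{1+O(\rho^{1/6})}{\rho}\int_0^\alpha \eta(a)^2\,\frac{da}{a}.$$
The median achieves this with a payment rule that never sees the ground truth. Revealing the truth after every round would not improve the leading term. The upper bound extends to arbitrary continuous noise, with error measured in ranks, and to finitely many oracles, with an added sampling error. The payment rule is not computationally efficient.

# Chapter 1. Introduction

### 1.0.1 Data feeds that run forever

A price oracle publishes a value in every round, and contracts act on it immediately. In a permissionless system the voters change from round to round, and a voter with a bad record can return under a new name. The attacker therefore seems to face a new instance of Huber's (1964) contamination problem each time.

Mea (2024) asks whether a budget-balanced reward, paid without access to the truth, can make such a feed more accurate than Huber's bound allows. That thesis treats a single round. Its Local Density Estimator exploits the attacker's uncertainty about the truth, and its payments are meant to outbid the attacker's outside interest. An attacker who knows the price and has a large enough position defeats both defences.

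We use a different property of the budget. When rewards are paid in stake, they decide who votes next, so they constrain even an attacker who is indifferent to money. The difficulty is to direct them to honest voters whom the mechanism cannot recognise.

### 1.0.2 Oracles under repeated attack

**Verified outcomes.** The influence limiter of Resnick and Sami (2007) and DSybil (Yu et al., 2009) bound the total damage done by fake identities. Both rely on trusted feedback about outcomes.

**Reputation.** The closest statistical result is due to Kane, Diakonikolas, Xiao and Liu (2023). They follow the same identified sensors for $T$ rounds, with a sufficiently small fraction $\alpha$ corrupted. For Gaussian noise they obtain Euclidean error $O(\alpha\sqrt{\log(1/\alpha)}\log T)$ in polynomial time, and $O(\alpha)$ with a number of sensors exponential in $T$. Their algorithms link each sensor's reports across rounds. Our model has no such links, but it has fresh ballots and stake, so neither model contains the other.

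**Rewards for agreement.** SchellingCoin (Buterin, 2014) and Truthcoin (Sztorc, 2015) reward agreement with the consensus. In Truthcoin the reward is itself voting power, which is the idea we analyse here. Peer prediction gives equilibrium guarantees, including with adversarial participants (Schoenebeck, Yu and Zhang, 2021) or a manipulating data source (Song et al., 2026). Hernando-Veciana (2025) finds aggregators that maximise the cost of one manipulation. We know of no earlier horizon-free error bound for noisy anonymous votes, without trusted feedback, against an unrestricted minority.

**Our approach.** We publish the median, ask each voter about the past as well as the present, and allow payments to old ballots. Put
$$a_t=\alpha(1-\rho)^{t-1},\qquad B_T=\Big(\sum_{t\le T}\eta(a_t)^2\Big)^{1/2}.$$
Consider the model of Section 2.1.1, with infinitely many oracles and Gaussian noise of variance one.

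- Every mechanism has worst-case expected total squared error at least $B_T^2$, even if it is told the truth after each output (Theorem 2.1.2.1).
- Given $\alpha$, our mechanism has total squared error at most $(B_T+C\alpha\rho^{-1/3})^2$ against every attack (Theorem 3.0.1.1). Here $C$ depends only on a lower bound for $1/2-\alpha$.

Since $B_\infty$ has order $\alpha\rho^{-1/2}$, the infinite-horizon bounds agree up to a constant for every $\rho$, and to leading order as $\rho\to0$. The leading term is also attained without knowing $\alpha$. With $n$ ballots per round, the upper bound holds with high probability after allowing each round an error of $n^{-1/2}$ times logarithms of $n$ and $T$.

The proof rests on a dilemma. If the attacker repeats its lies in later ballots, the lies accumulate until they can be detected. If it withdraws them, two polls disagree about the same event. The mechanism can turn that disagreement into a sure gain for honest voters without knowing which poll is right.

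# Chapter 2. Adversarially robust estimators over many rounds

## 2.1 Estimators

An honest reading of the value in round $t$ has a continuous distribution function $G_t$. The sequence $G_1,G_2,\dots$ is arbitrary and fixed in advance. The attacker knows it and the mechanism does not.

**Definition 2.1.0.1.** *The rank error of an output $m_t$ is $p_t=2G_t(m_t)-1$.*

In the Gaussian case $G_t=\mathcal N(\mu_t,\sigma^2)$, we have
$$|m_t-\mu_t|=\sigma\,\Gamma(|p_t|),\qquad \Gamma(u)=\Phi^{-1}\Big(\frac{1+u}2\Big).\tag{2.1.0.1}$$
Huber's bound is $\eta(a)=\Gamma\big(\frac a{1-a}\big)$.

We fix $\kappa>0$ and assume $0<\alpha\le\frac12-\kappa$. We set $c=\kappa/4$, and $C$ denotes a constant depending only on $\kappa$, which may change from line to line. We write $Pf=\int f\,dP$ and $[t]=\{1,\dots,t\}$. The norm $\|\cdot\|$ is Euclidean, and $x_S$ is the restriction of $x$ to the coordinates in $S$.

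### 2.1.1 The repeated contamination model

A ballot in round $t$ is a vector $x\in\mathbb R^t$. Honest ballots have law $G^t=G_1\otimes\dots\otimes G_t$, independently of earlier rounds. One may picture a voter copying the price log of a freshly drawn source. As in Mea (2024), honest voters follow the protocol.

**Definition 2.1.1.1 (continuous model).** *Let $0<\rho\le1$. The attacker starts with power $\alpha_1=\alpha$. Round $t$ has four steps.*

1. *The attacker chooses any distribution $A_t$ on $\mathbb R^t$. The mechanism sees the poll $F_t=(1-\alpha_t)G^t+\alpha_tA_t$.*
2. *The mechanism publishes $m_t$.*
3. *It divides one unit of budget among the ballots cast so far. That is, it chooses payment rates $w_1,\dots,w_t\ge0$, where $w_s$ is a function of a round-$s$ ballot and $\sum_sF_sw_s=1$.*
4. *If the attacker's ballots receive $\beta_t$ in total, then $\alpha_{t+1}=(1-\rho)\alpha_t+\rho\beta_t$.*

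A payment reaches whoever cast the ballot. The mechanism observes neither that person's identity nor $\alpha_t$ or $\beta_t$. If a budget $W$ is minted on top of a total stake $S$, then $\rho=W/(S+W)$.

### 2.1.2 A lifetime Huber bound

**Theorem 2.1.2.1.** *In the continuous Gaussian model, for every mechanism and every $T\le\infty$, there are means $\mu_t$ and an attack such that*
$$\mathbb E\sum_{t\le T}(m_t-\mu_t)^2\ge\sigma^2B_T^2 .$$
*This holds even if the mechanism is randomised, knows $\alpha$ and $\sigma$, and is told $\mu_t$ immediately after publishing $m_t$.*

*Proof.* We repeat Huber's two-point construction. Take $\sigma=1$, and let $\mu_t=\pm\eta(a_t)$ with independent fair signs. With $\varphi$ the standard normal density, define
$$f_t(x)=(1-a_t)\max\{\varphi(x-\eta(a_t)),\ \varphi(x+\eta(a_t))\}.$$
Its integral is $2(1-a_t)\Phi(\eta(a_t))=1$.

Payments are nonnegative, so $\alpha_t\ge a_t$. Hence $G^{t-1}\otimes f_t\ge(1-\alpha_t)G^t$ for either sign, and the attacker can produce the poll $F_t=G^{t-1}\otimes f_t$. The output $m_t$ is then independent of the sign of $\mu_t$, which gives $\mathbb E(m_t-\mu_t)^2\ge\eta(a_t)^2$. Sum over $t$ and fix a sign sequence that is at least as bad as the average. ∎

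The same proof with $\rho=0$ gives $T\sigma^2\eta(\alpha)^2$. Thus reports about the past are of no help if voting power is fixed.

### 2.1.3 The natural candidates

Mea's mechanism and SchellingCoin ask only about the present and pay only the current ballots. Each of these restrictions is an obstacle when the noise distribution is unknown. Call a mechanism *safe* if $\alpha_t\le\alpha$ for all $t$, whatever the distributions and the attack.

**Claim 1.** *In the continuous model, suppose that a safe deterministic mechanism either pays only the current round's ballots, or sees only the last coordinate of each ballot. Then, for some distributions and some attack, $|p_t|\ge\alpha/(1-\alpha)$ in every round.*

*Proof.* Let $\theta=\alpha/(1-\alpha)$. Let $U$ be uniform on $[-1,1]$, and let $G^\pm$ have density $(1\mp\theta\operatorname{sgn}x)/2$ there. Then $U=(G^++G^-)/2$ and $U\ge(1-\alpha)G^\pm$. Choose each $G_t$ from $\{G^+,G^-\}$. As long as $\alpha_t=\alpha$, the attacker can produce $F_t=G^{t-1}\otimes U$.

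Suppose that $\alpha_s=\alpha$ for all $s\le t$ and all sign sequences. Under the first restriction, average the honest payment in round $t$ over the sign of $G_t$. Under the second, average it over all the signs. The payment rates do not depend on the signs being averaged, so the average is $1-\alpha$. Safety requires at least $1-\alpha$ for each choice, so equality always holds. Thus $\alpha_{t+1}=\alpha$.

The output $m_t$ does not depend on the sign of $G_t$. Choose $G^+$ if $m_t\ge0$ and $G^-$ otherwise. Since $2G^\pm(0)-1=\pm\theta$, we get $|p_t|\ge\theta$. ∎

## 2.2 Finite model

In the *finite model* there are $T$ rounds with $n$ ballots each, where $n$ is even. The attacker casts $\lfloor\alpha_tn\rfloor$ ballots after seeing the others, which are fresh independent draws from $G^t$. The poll $F_t$ is the empirical distribution, and the other steps are unchanged. We analyse the two models together.

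From now on $m_t$ is a median of the last coordinate of $F_t$. We reduce each round-$t$ ballot to a label $y\in\{\pm1\}^t$. For $s<t$, put $y_s=1$ if $x_s\le m_s$ and $y_s=-1$ otherwise. Define $y_t$ in the same way, but split ties at $m_t$ so that exactly half the poll has $y_t=1$. Kane et al. (2023) also use a reduction to threshold bits.

We keep the symbol $F_t$ for the distribution of the labels, and write $H_t$ for the distribution of the honest labels. In both models,
$$F_ty_t=0,\qquad F_t\ge(1-\alpha_t)H_t.\tag{2.2.0.1}$$

For $q\in[-1,1]^t$, let $P_q$ be the product distribution on $\{\pm1\}^t$ with mean $q$. A *halfspace* is a set $\{y:\langle v,y\rangle>\theta\}$. On the cube, its complement is also a halfspace.

**Definition 2.2.0.1.** *A test for round $s$ is the indicator of a halfspace of $\{\pm1\}^s$, or one of the two functions $\pm y_s$. We write $d(f)$ for the number of coordinates on which a test $f$ depends, and $d(A)=d(\mathbf 1_A)$.*

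There are finitely many tests for each round, and the zero function is one of them.

**Lemma 2.2.0.2.** *In the continuous model put $\varepsilon=0$. In the finite model put $\varepsilon=C_0\sqrt{\log(2T/\delta)/n}$, where $0<\delta<1$ and $C_0$ is a large absolute constant. Then*
$$|H_sf-P_pf|\le\varepsilon\sqrt{d(f)}\tag{2.2.0.2}$$
*for every round $s$ with $\alpha_s\le1/2$ and every test $f$ for that round. This holds surely in the continuous model, and with probability at least $1-\delta$ in the finite model.*

*Proof.* In the continuous model $H_s=P_{(p_1,\dots,p_s)}$.

For the finite model we use the VC inequality (Devroye and Lugosi, 2001). For $N$ independent samples and a class of VC dimension $O(k)$, all empirical frequencies are within $O(\sqrt{(k+u)/N})$ of their probabilities, except with probability $e^{-u}$.

Condition on the rounds before $s$. This fixes $m_1,\dots,m_{s-1}$ and the number $N\ge n/2$ of honest ballots. Fix a set of $k\ge1$ coordinates. A halfspace on them corresponds to a set of ballots of the form
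$$(A_1\cap\{x_s\le m\})\cup(A_2\cap\{x_s>m\}),$$
where $A_1,A_2$ are halfspaces in at most $k$ fixed features and $m=m_s$. Even with $m$ free, these sets have VC dimension $O(k)$, by Sauer's lemma.

Take $u=2k\log(2T/\delta)$, and a union bound over $s$, $k$ and the at most $T^k$ coordinate sets. The total failure probability is at most $\delta$. Almost surely at most one honest ballot is tied at $m_s$, which changes a frequency by at most $1/N$. The tests $\pm y_s$ cost a further factor of two. ∎

From now on we work on the event (2.2.0.2) and assume $\varepsilon\le c$. In the finite model this requires $n\ge C\log(2T/\delta)$. If $\alpha_t\le\alpha$, then (2.2.0.1) and (2.2.0.2) give
$$|p_t|\le\frac\alpha{1-\alpha}+\varepsilon\le1-\kappa.\tag{2.2.0.3}$$

## 2.3 The feasible set

The Local Density Estimator looks for the locations at which a scaled honest density fits under the histogram. We apply that idea to whole histories, and use the resulting set to choose payments.

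The mechanism is given a number $\bar\alpha\in[\alpha,\frac12]$. The choice $\bar\alpha=\frac12$ requires no knowledge of $\alpha$.

**Definition 2.3.0.1.** *The feasible set $Q_t$ consists of the $q\in[-1,1]^t$ such that*
$$F_s(A)\ge(1-\bar\alpha)\big(P_q(A)-\varepsilon\sqrt{d(A)}\big)$$
*for every $s\le t$ and every halfspace $A$ of $\{\pm1\}^s$.*

This set is compact, and deleting the last coordinate maps $Q_{t+1}$ into $Q_t$. If $\alpha_s\le\alpha$ for all $s\le t$, then $(p_1,\dots,p_t)\in Q_t$.

**Lemma 2.3.0.2.** *Let $P$ be a product distribution on $\{\pm1\}^S$. Let $M,M'$ be distributions with $\chi^2(M\|P)\le D^2$ and $\chi^2(M'\|P)\le D^2$. If $|M(A)-M'(A)|\le\omega$ for every halfspace $A$, then for every $R\ge0$,*
$$\|My-M'y\|\le2R\omega+8De^{-R^2/4}.$$

*Proof.* For a unit vector $v$, let $Z=\langle v,y-Py\rangle$. Then
$$MZ-M'Z=\int_{\mathbb R}\big(M(Z>u)-M'(Z>u)\big)\,du .$$
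The range $|u|\le R$ contributes at most $2R\omega$.

By Hoeffding's inequality, one of $P(Z>u)$ and $P(Z\le u)$ is at most $e^{-u^2/2}$. Cauchy–Schwarz gives $|M(Z>u)-P(Z>u)|\le De^{-u^2/4}$, and likewise for $M'$. The remaining range therefore contributes at most $4D\int_R^\infty e^{-u^2/4}du\le8De^{-R^2/4}$. ∎

Call a set $S$ of rounds *small* if $\varepsilon\sqrt{|S|}\le c\bar\alpha$. In the continuous model every set is small. The next lemma is a version of the known fact that contamination bias need not grow with dimension (see Chen, Gao and Ren, 2018).

**Lemma 2.3.0.3.** *Suppose that $\varepsilon\le c\bar\alpha$ and that $\alpha_s\le\alpha$ for all $s\le t$. Let $q\in Q_t$ and $S\subseteq[t]$.*

1. *If $S$ is small, then $\|(q-p)_S\|\le C\bar\alpha$ and $\chi^2(P_{q_S}\|P_{p_S})\le C\bar\alpha^2$.*
2. *Otherwise, $\|(q-p)_S\|\le C\varepsilon\sqrt{|S|}$.*

*Proof.* Let $S$ be small, and suppose $\Delta=\|(q-p)_S\|>0$. Put $v=(q-p)_S/\Delta$ and $A=\{\langle v,(y-p)_S\rangle>\Delta/2\}$. By Hoeffding's inequality, both $P_q(A)$ and $P_p(A^c)$ are at least $1-e^{-\Delta^2/8}$. Use feasibility of $q$ on $A$, and (2.2.0.1) and (2.2.0.2) on $A^c$. This gives
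$$1=F_t(A)+F_t(A^c)\ge(2-\alpha-\bar\alpha)\big(1-e^{-\Delta^2/8}-c\big).$$
Since $2-\alpha-\bar\alpha\ge1+\kappa$, we get $e^{-\Delta^2/8}\ge\kappa/4$, so $\Delta\le C$. By (2.2.0.3),
$$\chi^2(P_{q_S}\|P_{p_S})=\prod_{j\in S}\Big(1+\frac{(q_j-p_j)^2}{1-p_j^2}\Big)-1\le C\Delta^2 .$$

Now let $A$ be any halfspace depending only on $S$. Feasibility of $q$ and $p$ gives
$$1\ge(1-\bar\alpha)\big(P_q(A)+P_p(A^c)-2c\bar\alpha\big).$$
Together with the same inequality for $A^c$, this yields $|P_q(A)-P_p(A)|\le3\bar\alpha$. Lemma 2.3.0.2 then gives $\Delta\le6R\bar\alpha+C\Delta e^{-R^2/4}$. Taking $R$ to be a large constant proves the first part.

For the second part, let $k=\lfloor(c\bar\alpha/\varepsilon)^2\rfloor\ge1$. Split $S$ into at most $2|S|/k$ small sets and add the squared bounds. ∎

# Chapter 3. A mechanism that meets the lifetime bound

A *bet* is a pair $(s,f)$, where $f$ is a test for round $s$. It pays the ballots of round $s$ at the rate
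$$1+f(y)-F_sf .$$
This rate lies in $[0,2]$ and has mean one under $F_s$. Any mixture of bets is therefore a budget-balanced payment.

For example, take $\varepsilon=0$ and suppose that $F_t(A)>F_s(A)$ for a halfspace $A$ in the first $s$ coordinates. Mix $(s,\mathbf 1_A)$ and $(t,\mathbf 1_{A^c})$ equally. The average rate on honest ballots is $1+\frac12(F_t(A)-F_s(A))$, whatever $P_p(A)$ may be. This is a Dutch book in the sense of de Finetti (1937), made on behalf of the honest voters.

The mechanism keeps a number $k_t$, which is a guaranteed growth factor for honest power.

**Definition 3.0.0.1.** *The mechanism $\mathcal M$ starts with $k_1=1$. In round $t$ it publishes the median $m_t$. For $s\le t$ and $q\in Q_t$, it assigns to each bet the value*
$$\operatorname{val}_q(s,f)=k_s\big(1+P_qf-F_sf-\varepsilon\sqrt{d(f)}\big).$$
*It pays according to a probability vector $\lambda$ on these bets that attains*
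$$k_t^*=\max_\lambda\ \min_{q\in Q_t}\ \sum_{(s,f)}\lambda(s,f)\operatorname{val}_q(s,f),$$
*and it sets $k_{t+1}=(1-\rho)k_t+\rho k_t^*$. If $Q_t$ is empty, it pays the current poll uniformly and sets $k^*_t=k_t$.*

For the analysis, define
$$h_t=(1-\alpha)k_t,\qquad h_t^*=(1-\alpha)k_t^*,\qquad g_t=h_t^*-h_t,\qquad u_t=g_t/h_t .$$

**Lemma 3.0.0.2.** *For every $t$, we have $1-\alpha_t\ge h_t$ and $1-\alpha\le h_t\le h_t^*\le1$. The sequence $h_t^*$ is nondecreasing, and $\sum_tg_t\le\alpha/\rho$.*

*Proof.* Suppose that $1-\alpha_s\ge h_s\ge1-\alpha$ for all $s\le t$, as is true for $t=1$. Then $(p_1,\dots,p_t)\in Q_t$. Since rates are nonnegative, a bet $(s,f)$ pays the honest voters at least
$$h_s\,H_s(1+f-F_sf)\ge(1-\alpha)\operatorname{val}_p(s,f).$$
Hence $1\ge1-\beta_t\ge h_t^*$. The bet $(t,0)$ shows that $h_t^*\ge h_t$. The two update rules now give $1-\alpha_{t+1}\ge h_{t+1}\ge h_t$, which completes the induction.

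A mixture available in round $t$ is still available in round $t+1$, and every point of $Q_{t+1}$ restricts to a point of $Q_t$. So $h_{t+1}^*\ge h_t^*$. Finally, $\rho g_t=h_{t+1}-h_t$, and these increments sum to at most $\alpha$. ∎

The quantity $u_t$ will be the part of the error that the attacker pays for at the full rate. The next claim says that this part is largest when the attacker spends everything as early as possible.

**Claim 2.** *We have $0\le u_t\le\alpha/(1-\alpha)$. For every convex nondecreasing $\ell:[0,1)\to\mathbb R$ with $\ell(0)=0$,*
$$\sum_{t\le T}\ell(u_t)\le\sum_{t\le T}\ell\Big(\frac{a_t}{1-a_t}\Big).\tag{3.0.0.1}$$

*Proof.* The first assertion follows from Lemma 3.0.0.2. Let $L(a)=\ell(a/(1-a))$ and $V_N(a)=\sum_{j=0}^{N-1}L(a(1-\rho)^j)$. Both functions are convex. For $0\le g\le a<1/2$,
$$\ell\Big(\frac g{1-a}\Big)+V_{N-1}(a-\rho g)\le V_N(a).$$
Indeed, the left side is convex in $g$. It equals $V_{N-1}(a)$ at $g=0$ and $V_N(a)$ at $g=a$. Apply this with $a=1-h_t$, $g=g_t$ and $N=T-t+1$, and telescope. ∎

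We now bound the rest of the error. By the minimax theorem, there is a probability measure $\pi_t$ on the compact set $Q_t$ under which every bet available in round $t$ has average value at most $k_t^*$. Let
$$\bar P_t=\int P_q\,d\pi_t(q),\qquad b^t=\bar P_ty\in[-1,1]^t .$$
For every $s\le t$ and every test $f$ for round $s$, we then have
$$\bar P_tf-F_sf\le\frac{h_t^*-h_s}{h_s}+\varepsilon\sqrt{d(f)}.\tag{3.0.0.2}$$
Thus $\bar P_t$ approximately explains every poll since which the attacker has lost little power. Write
$$\psi(x)=\bar\alpha^{1/3}x^{2/3},\qquad \varepsilon_1=\varepsilon\log^{1/2}(1/\varepsilon),\qquad \varepsilon_2=\varepsilon\log^{3/2}(1/\varepsilon),$$
with $\varepsilon_1=\varepsilon_2=0$ when $\varepsilon=0$.

**Lemma 3.0.0.3.** *Suppose that $\varepsilon\le c\bar\alpha$. For $s\le t$ and $S\subseteq[s]$:*

1. $|b^s_s|\le u_s+\varepsilon$;
2. $\|(b^t-p)_S\|\le C\bar\alpha+C\varepsilon\sqrt{|S|}$;
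3. $\|(b^t-b^s)_S\|\le C\psi(h_t^*-h_s)+C\varepsilon_1\sqrt{|S|}$.

*Proof.* Part 1 is (3.0.0.2) with $t=s$ and $f=\pm y_s$. Since $b^t$ is an average of points of $Q_t$, Lemma 2.3.0.3 gives part 2. It also gives part 3 when $S$ is not small.

Let $S$ be small and nonempty. By convexity, the marginals of $\bar P_s$ and $\bar P_t$ on $S$ have $\chi^2$-divergence at most $C\bar\alpha^2$ from $P_{p_S}$. Use (3.0.0.2) to compare each of them with $F_s$, on a halfspace and on its complement. Since $h_s\ge\frac12$ and $h_s^*\le h_t^*$, the two marginals differ on halfspaces by at most
$$\omega=4(h_t^*-h_s)+2\varepsilon\sqrt{|S|}.$$
Apply Lemma 2.3.0.2 with $R=2\sqrt{\log_+(\bar\alpha/\omega)}$, or let $R\to\infty$ if $\omega=0$. We obtain
$$\|(b^t-b^s)_S\|\le C\zeta(\omega),\qquad \zeta(\omega)=\omega\Big(1+\sqrt{\log_+(\bar\alpha/\omega)}\Big),\quad\zeta(0)=0.$$
The function $\zeta$ is subadditive, because $\zeta(\omega)/\omega$ is nonincreasing. To finish, note that $\zeta(4x)\le C\psi(x)$ for $0\le x\le\bar\alpha$, and that $\zeta(2\varepsilon\sqrt{|S|})\le C\varepsilon_1\sqrt{|S|}$. ∎

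We use parts 2 and 3 through a simple observation. Suppose that a vector $w$ satisfies $\|w_S\|\le K+\tau\sqrt{|S|}$ for every $S$. Then
$$w=w'+w'',\qquad\|w'\|\le2K,\qquad\|w''\|_\infty\le2\tau.\tag{3.0.0.3}$$
To see this, let $w'$ be the part of $w$ on $S=\{j:|w_j|>2\tau\}$. For this set, $\tau\sqrt{|S|}\le\|w_S\|/2$.

Each vector $b^t$ is close to $p$. We need the same for the diagonal $(b^s_s)_s$, which takes one entry from each vector. We use a dyadic argument of Rademacher–Menshov type, with $h_t^*$ as the clock. Kane et al. (2023) use a related recursion on the weight removed by their filter, which loses a factor $\log T$. Here the sum over scales converges because the exponent in $\psi$ exceeds $1/2$.

**Lemma 3.0.0.4.** *Suppose that $\varepsilon\le c\bar\alpha$ and $T<\infty$. There is $z\in[0,\infty)^T$ with $\|z\|\le C\bar\alpha$ such that, for every $s\le T$,*
$$|b^s_s-p_s|\le C\psi(g_s)+z_s+C\varepsilon_2 .$$

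*Proof.* Put $\delta_j=\bar\alpha2^{-j}$. If $\varepsilon>0$, let $J$ be the least index with $\psi(\delta_J)\le\varepsilon$, so that $J\le C\log(1/\varepsilon)$. If $\varepsilon=0$, choose $J$ with $\psi(\delta_J)\le\bar\alpha/\sqrt T$.

For $0\le j\le J$, partition $[1-\bar\alpha,1]$ into $2^j$ intervals of length $\delta_j$, each partition refining the previous one. For an interval $I$ of level $j$, let
$$R_I=\{s\le T:\ h_s^*\in I,\ g_s\le\delta_j\},$$
and let $t(I)=\max R_I$ when this set is nonempty. At level zero, $R_I=[T]$.

If $I'$ is the parent of $I$, then $R_I\subseteq R_{I'}$. So $t(I)\le t(I')$, and
$$h^*_{t(I')}-h_{t(I)}=\big(h^*_{t(I')}-h^*_{t(I)}\big)+g_{t(I)}\le3\delta_j.\tag{3.0.0.4}$$

Fix $s$, and let $j(s)$ be the largest $j\le J$ with $g_s\le\delta_j$. For $j\le j(s)$, let $t_j=t(I)$, where $I$ is the level-$j$ interval containing $h_s^*$. Each $t_j$ is at least $s$, and $t_0=T$. Therefore
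$$b^s_s-p_s=(b^T_s-p_s)+\sum_{j=1}^{j(s)}\big(b_s^{t_j}-b_s^{t_{j-1}}\big)+\big(b^s_s-b_s^{t_{j(s)}}\big).$$
We treat each term as a vector indexed by $s$, setting the $j$-th summand to zero when $j>j(s)$.

*The first term.* By Lemma 3.0.0.3(2) and (3.0.0.3), it is the sum of a vector of norm at most $C\bar\alpha$ and a vector with entries of size at most $C\varepsilon$.

*The $j$-th summand.* On each nonempty $R_I$ of level $j$, it equals $b^{t(I)}-b^{t(I')}$. By Lemma 3.0.0.3(3), (3.0.0.3) and (3.0.0.4), it splits there into a part of norm at most $C\psi(\delta_j)$ and a part with entries of size at most $C\varepsilon_1$. There are at most $2^j$ such sets, and they are disjoint. The first parts together have norm at most
$$C2^{j/2}\psi(\delta_j)=C\bar\alpha2^{-j/6}.$$
Summing over $j$, the first parts have norm at most $C\bar\alpha$. The second parts have entries of size at most $CJ\varepsilon_1\le C\varepsilon_2$.

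*The last term.* We have $h^*_{t_{j(s)}}-h_s\le2\delta_{j(s)}$ and $\delta_{j(s)}\le\max(2g_s,\delta_J)$. Lemma 3.0.0.3(3) with $S=\{s\}$ bounds this term by $C\psi(g_s)+C\psi(\delta_J)+C\varepsilon_1$. By the choice of $J$, the contribution of $\psi(\delta_J)$ is absorbed into $C\varepsilon_2$ if $\varepsilon>0$, and into $z$ if $\varepsilon=0$. ∎

**Theorem 3.0.0.5.** *Let $0<\alpha\le\frac12-\kappa$, $\alpha\le\bar\alpha\le\frac12$, $0<\rho\le1$ and $T<\infty$. For all continuous $G_1,\dots,G_T$ and every attack, the mechanism $\mathcal M$ satisfies*
$$\alpha_t\le\alpha\quad\text{and}\quad|p_t|\le u_t+r_t+C\varepsilon_2\qquad\text{for all }t\le T,$$
*where the $u_t$ obey (3.0.0.1), the $r_t$ are nonnegative, and*
$$\|r\|\le C\bar\alpha\rho^{-1/3}.$$
*In the continuous model this holds surely, with $\varepsilon_2=0$. In the finite model with $n\ge C\log(2T/\delta)$, it holds with probability at least $1-\delta$, and*
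$$\varepsilon_2\le C(\log n)^{3/2}\sqrt{\log(2T/\delta)/n}.$$

*Proof.* Lemma 3.0.0.2 gives $\alpha_t\le\alpha$, and Claim 2 gives (3.0.0.1). If $\varepsilon>c\bar\alpha$, then $|p_t|\le C\varepsilon$ by (2.2.0.3), and we take $r=0$. So assume $\varepsilon\le c\bar\alpha$, and define
$$r_s=\big(|p_s|-u_s-C_1\varepsilon_2\big)_+$$
for a sufficiently large constant $C_1=C_1(\kappa)$. We split the rounds according to the size of $g_s$.

*Rounds with $g_s\le\bar\alpha\rho$.* Lemmas 3.0.0.3(1) and 3.0.0.4 give $r_s\le C\psi(g_s)+z_s$. Summing over these rounds and using $\sum_sg_s\le\bar\alpha/\rho$, we obtain
$$\sum r_s^2\le C\bar\alpha^2+C\bar\alpha^{2/3}(\bar\alpha\rho)^{1/3}\sum_sg_s\le C\bar\alpha^2\rho^{-2/3}.$$

*The other rounds.* There are at most $\rho^{-2}$ of them. We claim that, for every $x>0$,
$$\#\{s:r_s>x\}\le C\bar\alpha^3/x^3.\tag{3.0.0.5}$$
By (2.2.0.3), we may assume $x\le3\bar\alpha$. Cover $[1-\bar\alpha,1]$ by at most $7\bar\alpha/x$ intervals of length $x/4$. Fix one of them, and let $S$ be the set of rounds with $r_s>x$ whose $h_s^*$ lies in it. Suppose that $S$ is nonempty, and put $t=\max S$. For $s\in S$,
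$$h_s(1+|p_s|)\ge h_s^*+\tfrac12(x+C_1\varepsilon_2)\ge h_t^*+\tfrac x4+\tfrac12C_1\varepsilon_2 .$$

In round $t$ the mechanism could have used the uniform mixture of the bets $(s,\operatorname{sgn}(p_s)y_s)$ with $s\in S$. For any $q\in Q_t$, the value of this mixture, multiplied by $1-\alpha$, is
$$\frac1{|S|}\sum_{s\in S}h_s\big(1+\operatorname{sgn}(p_s)q_s-\varepsilon\big)\ \ge\ h_t^*+\frac x4+\frac{C_1\varepsilon_2}2-\varepsilon-\frac{\|(q-p)_S\|}{\sqrt{|S|}} .$$
By Lemma 2.3.0.3 and the choice of $C_1$, the right side is at least $h_t^*+x/4-C\bar\alpha/\sqrt{|S|}$. No mixture guarantees more than $h_t^*$, so $|S|\le C\bar\alpha^2/x^2$. Summing over the intervals proves (3.0.0.5).

It follows that the $i$-th largest $r_s$ is at most $C\bar\alpha i^{-1/3}$. Any set of at most $\rho^{-2}$ rounds therefore contributes at most
$$C\bar\alpha^2\sum_{i\le\rho^{-2}}i^{-2/3}\le C\bar\alpha^2\rho^{-2/3}$$
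to $\|r\|^2$. ∎

### 3.0.1 Gaussian oracles and exogenous incentives

In the continuous Gaussian model, let $\mathcal R(\alpha,\rho)$ be the minimax value of $\sigma^{-2}\,\mathbb E\sum_{t\ge1}(m_t-\mu_t)^2$. The infimum is over mechanisms, and the supremum is over sequences of means and attacks.

**Theorem 3.0.1.1.** *Let $G_t=\mathcal N(\mu_t,\sigma^2)$, and let $\alpha,\bar\alpha,\rho$ be as in Theorem 3.0.0.5.*

1. *In the continuous model, for every attack and every $T\le\infty$, the mechanism $\mathcal M$ satisfies*
$$\Big(\sum_{t\le T}(m_t-\mu_t)^2\Big)^{1/2}\le\sigma\big(B_T+C\bar\alpha\rho^{-1/3}\big).$$
2. *In the finite model with $n\ge C\log(2T/\delta)$, the same bound holds with probability at least $1-\delta$ when each error is replaced by $(|m_t-\mu_t|-C\sigma\varepsilon_2)_+$.*
3. *With implied constants depending only on $\kappa$, we have $\mathcal R(\alpha,\rho)=\Theta(\alpha^2/\rho)$ for all $0<\rho\le1$. As $\rho\to0$,*
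$$\mathcal R(\alpha,\rho)=\frac{1+O(\rho^{1/6})}{\rho}\int_0^\alpha\eta(a)^2\,\frac{da}a .$$

*Proof.* The function $\Gamma$ is nonnegative, increasing and convex on $[0,1)$. It is $C$-Lipschitz on $[0,1-\kappa]$, which contains $|p_t|$ and $u_t$. By (2.1.0.1) and Theorem 3.0.0.5,
$$|m_t-\mu_t|/\sigma\le\Gamma(u_t)+Cr_t+C\varepsilon_2 .$$
Taking $\ell=\Gamma^2$ in (3.0.0.1) gives $\sum_{t\le T}\Gamma(u_t)^2\le B_T^2$. The triangle inequality proves parts 1 and 2 for finite $T$. In the continuous model $\mathcal M$ does not depend on $T$, so we may let $T\to\infty$.

For part 3, take $\bar\alpha=\alpha$ and use Theorem 2.1.2.1. This gives
$$B_\infty^2\le\mathcal R(\alpha,\rho)\le\big(B_\infty+C\alpha\rho^{-1/3}\big)^2 .$$
Since $a\le\eta(a)\le Ca$ on $[0,\alpha]$, we have $B_\infty^2=\Theta(\alpha^2/\rho)$. Hence $\mathcal R=(1+O(\rho^{1/6}))B_\infty^2$. For $\rho<1$, comparing the decreasing sum with its integral gives
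$$0\le B_\infty^2-\frac1{-\log(1-\rho)}\int_0^\alpha\eta(a)^2\,\frac{da}a\le\eta(\alpha)^2,$$
which yields the formula. ∎

Suppose now, as in Mea (2024), that the attacker earns an outside profit of $c_1$ per unit of error. In the continuous Gaussian model, Cauchy–Schwarz bounds its average outside profit over $T$ rounds by
$$\frac{c_1\sigma\big(B_\infty+C\bar\alpha\rho^{-1/3}\big)}{\sqrt T}.$$
This tends to zero for every $c_1$ and every $\rho>0$, and the mechanism does not need to know $c_1$. Likewise, the output is wrong by more than $\gamma\sigma$ in at most $C\bar\alpha^2/(\rho\gamma^2)$ rounds over the whole life of the feed. Both statements use the model's assumption that outside profit cannot be converted into voting power.

# Chapter 4. Conclusion

When rewards become voting power and honest ballots carry independent readings of the past, Huber's bound need not recur forever. In the continuous Gaussian model, the median with maximin payments has finite total squared error against an omniscient minority with arbitrary motives. As $\rho\to0$, it matches to leading order the best mechanism that is told the truth after every round. The guarantee is cumulative: a patient attacker can still choose the rounds in which to spend its power.

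Three questions remain. The first is whether the same bound can be met in polynomial time with short ballots, since our rule optimises over exponentially many tests and uses one bit per past round. The second is what survives when honest errors persist across rounds, or when the attacker can buy stake. The third is whether honest reporting, which we have assumed, can also be made a best response for each individual voter.
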